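\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{claim}{Claim}
\newtheorem*{namedinner}{\namedtext}
\newenvironment{named}[1]{\def\namedtext{#1}\namedinner}{\endnamedinner}

\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\net}{\mathrm{net}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\Solve}{\textsc{MinCostFlow}}
\newcommand{\Near}{\textsc{NearOptimal}}
\newcommand{\Hier}{\textsc{Hierarchy}}

\title{Exact Minimum-Cost Flow\\ in Minor-Free Networks in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

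\begin{document}
\maketitle

\begin{abstract}
For all fixed $h$ and $\eps>0$, we compute an exact minimum-cost flow in a directed network with no
$K_h$ minor in $O(Dn^\eps)$ rounds of the CONGEST model, with high probability. Here $D$ is the hop
diameter, and $\Omega(D)$ rounds are necessary. Capacities and costs are integers of polynomial size,
costs may be negative, and local computation is unbounded. The same bound follows for maximum flow with
any number of sources and sinks, and for single-source shortest paths with negative weights. To our
knowledge, exact maximum flow and shortest paths in almost $D$ rounds were available only for planar
networks~\cite{S26a,S26b}, and the best bound for minimum-cost flow was $n^{1/2+o(1)}D$~\cite{dV23}.
Our algorithm uses no embedding, no dual graph and no hypothesis on distance labels. It builds a
hierarchy of pieces whose boundaries can be gathered at single vertices, describes each piece
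approximately by a number of bits almost linear in its boundary, and corrects the errors of these
descriptions by a primal--dual iteration.
\end{abstract}

\section{Introduction}

\subsection{Shortest paths and flows in minor-free networks}

A CONGEST algorithm runs on a connected graph $G$ with $n$ vertices and hop diameter $D$. In each
round, neighbours exchange messages of $O(\log n)$ bits, and only rounds are counted. The input is
spread over the graph: the two ends of an edge know the arcs that it carries, with their capacities
and costs.

In \emph{minimum-cost flow}, given supplies and demands have to be met within the capacities at the
least total cost, and every vertex has to learn the flow on its edges. Maximum flow and single-source
shortest paths (SSSP) with negative weights are special cases. All three problems need $\Omega(D)$
rounds. On general graphs, SSSP already needs $\tilde\Omega(\sqrt n)$ rounds when $D$ is
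logarithmic~\cite{DS12}. We ask for which graphs almost $D$ rounds suffice.

\subsection{Previous work on planar and minor-free networks}

For planar networks, $\Ot(D^2)$ rounds were obtained for exact SSSP in~\cite{LP19,P20} and for
maximum $st$-flow in~\cite{ADPW25}. Approximate directed SSSP takes $\Ot(D)$ rounds by~\cite{LTY26}.
Our starting point is~\cite{S26a}. Under a hypothesis on the labels of~\cite{LTY26}, it solves exact
SSSP in $\Ot(D)$ rounds, and both SSSP with negative weights and directed maximum $st$-flow in
$D\cdot n^{o(1)}$ rounds. The later report~\cite{S26b} announces $\Ot(D)$ rounds for directed planar
maximum $st$-flow, deterministically when an embedding is given.

The flow algorithms of~\cite{ADPW25,S26a} compute distances in the dual graph. That reduction needs a
planar embedding and does not handle costs. For minor-free networks, low-congestion
shortcuts~\cite{GH21} give approximate undirected SSSP in $\Ot(D)$ rounds~\cite{RGHZL22}. For exact
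flows in these networks, the best bound that we know is the one of~\cite{dV23}; see
Table~\ref{tab:previous}.

\begin{table}[t]\centering\small
\begin{tabular}{llll}
\toprule
Problem (exact, directed) & Networks & Rounds & \\
\midrule
SSSP, nonnegative weights & planar & $\Ot(D)$ & \cite{S26a}, given labels\\
SSSP, negative weights & planar & $D\cdot n^{o(1)}$ & \cite{S26a}, given labels\\
Maximum $st$-flow & planar & $D\cdot n^{o(1)}$ & \cite{S26a}, given labels\\
Maximum $st$-flow & planar & $\Ot(D)$ & announced in~\cite{S26b}\\
Minimum-cost flow, maximum flow & minor-free & $n^{1/2+o(1)}D$ & \cite{dV23}\\
\bottomrule
\end{tabular}
\caption{Earlier bounds.}\label{tab:previous}
\end{table}

\subsection{Results}

Table~\ref{tab:results} lists the bounds of the Minimum-Cost Flow Theorem and of the Flows and Paths
Corollary. There, $D\cdot n^{o(1)}$ means that for every fixed $\eps>0$ there is an algorithm with
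$O(Dn^\eps)$ rounds. The results extend the Maximum Flow Theorem and the Negative Weights Theorem
of~\cite{S26a} in three ways: to every excluded minor, to flows with costs and many terminals, and to
an algorithm that needs no labels. By the lower bound of~\cite{DS12}, they cover every minor-closed
class for which such a bound is possible.

\begin{table}[t]\centering\small
\begin{tabular}{lll}
\toprule
Problem (exact, directed) & Rounds & Previous~\cite{dV23}\\
\midrule
Minimum-cost flow & $D\cdot n^{o(1)}$ & $n^{1/2+o(1)}D$\\
Maximum flow & $D\cdot n^{o(1)}$ & $n^{1/2+o(1)}D$\\
SSSP with negative weights, as a flow problem & $D\cdot n^{o(1)}$ & $n^{1/2+o(1)}D$\\
\bottomrule
\end{tabular}
\caption{Results for $K_h$-minor-free networks, with $h$ fixed and integer data of polynomial size.
They hold with high probability and use unbounded local computation.}\label{tab:results}
\end{table}

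We do not reach $\Ot(D)$. For the planar problems in Table~\ref{tab:previous}, the earlier bounds
remain sharper than ours.

\subsection{How the parts fit together}

\paragraph{Sketches.} The Sketch Theorem describes the flows between $k$ terminals of a minor-free
directed network by $k\cdot n^{o(1)}$ bits, up to a factor $n^{o(1)}$ in capacity and cost. It replaces
planar duality by the fact that two directed walks that meet can exchange their ends. In a minor-free
graph, many walks must meet. We use the argument of~\cite{BLR10} for this, which is combined with
expander decompositions also in~\cite{KS26}. Routing through a few directed paths goes back to the
planar oracles of~\cite{T04}; see~\cite{AG06,W26} for excluded minors, and~\cite{CJ25} for junction
trees in planar digraphs. The passage from prices to congestion is that of~\cite{R08}. These tools
give a large mixture of forests. The main work is to compress the mixture, by an extremal choice
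similar to the maximal graphs of~\cite{Tom24}. For cuts in undirected planar graphs, more accurate
sparsifiers are known~\cite{CT25}.

\paragraph{\Hier{}.} Minor-free graphs need not have balanced separators of size $\Ot(D)$, as a grid
with an apex shows. We allow large boundaries, and find for every piece a vertex that can receive
almost one message per boundary vertex in $D$ rounds. In~\cite{CSu22}, an expanding subgraph of a
minor-free network is gathered at a vertex of high degree. We gather virtual expanders, built with the
entropy argument of~\cite{KKOV07} and with path sampling as in~\cite{LPP15}. The pieces are kept well
linked in the spirit of~\cite{CKS05}, and the property passes from level to level as in~\cite{Kor25}.

\paragraph{\Solve{}.} The algorithm is a nested dissection, an approach used for sequential planar
minimum-cost flow in~\cite{DG22}. As in~\cite{LTY26}, a piece is replaced by another graph of the same
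class that fits approximate boundary data. Our sketches err in both capacity and cost, so a single
use of them need not improve the flow. We move the potentials of the children towards each other and
show that one of the sketches met on the way gives an improvement.

\subsection{Verification and status}

Apart from textbook facts, the proofs use the two theorems stated in Section~\ref{sec:boxes}. No
result of~\cite{LTY26,S26a,S26b} is assumed. All arguments are on paper; none has been formalized or
tested numerically. Sections~\ref{sec:sketch} and~\ref{sec:hier} are independent of each other, and
Section~\ref{sec:flow} combines them.

\section{Preliminaries}

\subsection{Model, networks and potentials}\label{sec:model}

The graph $G=(V,E)$ is simple and connected and has no $K_h$ minor, for a fixed $h\ge5$. Let
$\delta\ge1$ be a constant such that every simple $K_h$-minor-free graph on $x$ vertices has at most
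$\delta x$ edges. Vertices have identifiers of $O(\log n)$ bits and private random bits, and they know
$h$ and a polynomial bound on the input. In $O(D)$ rounds they compute $n$, a breadth-first tree $T$,
and $D$ up to a factor~$2$.

Constants, and the exponent of the logarithm in $\Ot(\cdot)$, may depend on $h$, on the fixed
parameters $\eps$ and $\beta$, and on the exponents of polynomial bounds. In an exponent $O(\eps)$ the
constant is absolute. We assume that $n$ is large enough, and write $x_+=\max(x,0)$.

We add a virtual vertex $o$, the \emph{ground}. A \emph{network on} an edge set $P$ is a set of
polynomially many arcs. Each is assigned to an edge $xy\in P$, has two distinct ends in $\{x,y,o\}$,
and has an integer capacity $u\ge0$ and an integer cost $c$ of polynomial size. The underlying graph
has no $K_{h+1}$ minor. Circulations and flows respect the capacities unless a congestion is stated.
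For a circulation $f$ and a \emph{potential} $\pi$ on the vertices, let
\[
  \Phi_f(\pi)=\sum_{\text{residual arcs }(x,y)}u_f(x,y)\,\bigl(\pi(y)-\pi(x)-c(x,y)\bigr)_+ ,
\]
where $u_f$ is the residual capacity. Let $\OPT$ be the least cost of a circulation. Expanding the sum,
and using linear programming duality, gives
\begin{equation}\label{eq:gap}
  \Phi_f(\pi)=c(f)+\Phi_0(\pi),\qquad \min_\pi\Phi_0(\pi)=-\OPT,\qquad c(f)-\OPT\le\Phi_f(\pi).
\end{equation}
We call $(f,\pi)$ an \emph{optimal pair} if both are integral and $\Phi_f(\pi)=0$.

\paragraph{Demands.} Let $C$ bound the absolute costs. To prescribe the net inflow $d(v)$ at the
vertices $v\ne o$, add an arc $(v,o)$ of capacity $d(v)$ or an arc $(o,v)$ of capacity $-d(v)$, with
cost $-(n+1)C-1$. If the demands can be met, every optimal circulation saturates these arcs.
Otherwise its difference from a saturating circulation would contain a negative residual cycle.

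\subsection{Shortcuts and expander decompositions}\label{sec:boxes}

\begin{enumerate}[(B1)]
\item \cite[Thm.~3.1]{GH21}. Let $V_1,V_2,\dots$ be disjoint connected vertex sets of $G$. For at
least half of the indices $i$ there are edge sets $H_i\subseteq T$ such that the graph
$(V_i\cup V(H_i),H_i)$ has at most $8\delta$ components and every edge lies in $O(\delta D)$ of the
sets $H_i$.
\item \cite[Thm.~1.5]{CS20}. Let $0<\xi<1$. In any network with polynomially many vertices one can
find vertex-disjoint subgraphs of conductance at least $1/\mathrm{poly}(1/\xi,\log n)$ that contain
all but a $\xi$-fraction of the edges. This takes $\mathrm{poly}(1/\xi,\log n)$ rounds and succeeds
with high probability.
\end{enumerate}

\subsection{Crossings}

Let $X$ be a graph with polynomially many edges and conductance at least $\phi$. The \emph{edge walk}
on $X$ moves to a uniform end of the current edge, and then to a uniform edge at that end. It is
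symmetric and has the same nonzero eigenvalues as the lazy walk on $X$. By Cheeger's inequality, for
some $t=O(\phi^{-2}\log n)$ all its $t$-step probabilities are at least $1/(2|E(X)|)$.

\begin{named}{Crossing Lemma}
Let every edge $e$ of $X$ have a nonempty connected subgraph $R_e$ of a $K_{h+1}$-minor-free graph,
such that $R_e$ meets $R_{e'}$ whenever $e$ and $e'$ share an end. For independent uniform edges $e$ and
$e'$, the probability $p$ that $R_e$ meets $R_{e'}$ is $\Omega(\phi^4/\log^2n)$.
\end{named}

\begin{proof}
A \emph{bridge} between two edges is a $t$-step edge walk conditioned to join them. Its \emph{trace} is
the union of the $R_e$ along it, and is connected. If the two ends are independent and uniform, the law
of the bridge is at most twice that of the stationary walk. It then visits a given edge with
probability at most $2(t+1)/|E(X)|$. So the traces of two independent such bridges meet with
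probability at most $4(t+1)^2p$.

Subdivide every edge of $K_{h+1}$ twice. Map the vertices of this graph to independent uniform edges of
$X$, and its edges to bridges. Edges without a common end get independent bridges. Suppose that all
these pairs have disjoint traces. For each of the $h+1$ original vertices, unite the traces of its
edges. These unions are connected and disjoint. The trace of a middle edge meets its own two unions and
no other, and it meets no other middle trace. This gives a $K_{h+1}$ minor. So one of $O(h^4)$ pairs
always meets, and $p=\Omega(1/t^2)$.
\end{proof}

\section{Sketches of terminal networks}\label{sec:sketch}

Fix polynomial bounds $m$ and $M$. A \emph{terminal network} $N$ is a digraph with at most $n+1$
vertices and $m$ arcs whose underlying graph has no $K_{h+1}$ minor. It has capacities $u$ and lengths
$\ell$ in $\{0,\dots,M\}$, and an ordered list of $k$ terminals. For $z\in\mathbb R^k$ let
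\[
  B_N(z)=\min_{\pi=z\text{ on the terminals}}\ \sum_{(x,y)}u(x,y)\bigl(\pi(y)-\pi(x)-\ell(x,y)\bigr)_+ .
\]
Let $g$ range over the flows that are conserved at all other vertices, and let $\net(g)$ be the net
inflow at the terminals. By linear programming duality,
\begin{equation}\label{eq:dual}
  B_N(z)=\max_g\ \langle z,\net(g)\rangle-\ell(g),\qquad
  \min_{\net(g)=d}\ell(g)=\sup_z\ \langle z,d\rangle-B_N(z).
\end{equation}
The function $B_N$ is convex and nonnegative, with $B_N(0)=0$. Two such functions are
\emph{$q$-close} if $B(z/q)\le B'(z)\le B(qz)$ for all $z$. This relation is symmetric, it weakens as $q$
grows, and the factors multiply along a chain of close functions.

\begin{named}{Sketch Theorem}
Let $\beta>0$ be fixed and $n$ large enough. For every $k\ge1$ there is a list of at most
$2^{kn^\beta}$ terminal networks with $k$ terminals such that, for every terminal network $N$ with $k$
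terminals, $B_N$ is $n^\beta$-close to $B_{N'}$ for some $N'$ in the list.
\end{named}

For the rest of the section, fix $N$, delete its arcs of capacity $0$, and let $\rho=n^{\beta/4}$. A
\emph{price} is a vector $y\ge0$ on the arcs with $\langle u,y\rangle=1$. The price of a walk is the
sum of $y$ along it. We use the following fact twice.

\begin{claim}\label{cl:minimax}
Let a set of vectors contain, for every price $y$, a vector $L$ with $\langle L,y\rangle\le\kappa$,
where $\kappa>0$. Then a convex combination of at most $m+1$ of them is at most $2\kappa u$.
\end{claim}

\begin{proof}
If the convex hull missed the open set $\{L:L<2\kappa u\}$, a separating hyperplane would give a price
with $\langle L,y\rangle\ge2\kappa$ on the whole set. Carath\'eodory's theorem bounds the number of
vectors.
\end{proof}

\subsection{Hubs and junction forests}

A \emph{node} is an object placed at a vertex of $N$. Many nodes may share a vertex. Walks are
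directed.

\begin{named}{Hub Lemma}
Consider polynomially many pairs $(a,b)$ of a left node and a right node, each with a walk from $a$ to
$b$ of polynomially many arcs. The pairs can be partitioned into $\Ot(1)$ classes such that, within a
class, the following holds. Every pair $(a,b)$ has a node $x$, its \emph{hub}, which is determined by
$a$ and is also determined by $b$. There are walks from $a$ to $x$ and from $x$ to $b$, each made of two
subwalks of the given walks.
\end{named}

\begin{proof}
It suffices to find one class with a $1/\Ot(1)$ fraction of the pairs, and to repeat on the rest. View
the pairs as the edges of a bipartite graph. By (B2), half of them lie in vertex-disjoint subgraphs of
conductance $1/\Ot(1)$. We treat each subgraph separately.

By the Crossing Lemma, one walk $W$ of the subgraph meets a $1/\Ot(1)$ fraction of its walks. Keep these
pairs, and choose for each a position on $W$ of a common vertex. Let $t(a)$ be the least position chosen
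for a pair at the left node $a$, and $t(b)$ the greatest chosen for a pair at the right node $b$. Every
kept pair has $t(a)\le t(b)$. Let $j$ be least with
$\lfloor t(a)/2^j\rfloor=\lfloor t(b)/2^j\rfloor$, and keep the pairs with the most frequent of the
$O(\log n)$ values of $j$.

The hub of a pair is this common block of $2^j$ positions. Place it at the first position of the second
half of the block, or at its only position if $j=0$. That position lies between $t(a)$ and $t(b)$. So
$a$ reaches the hub along the walk that defines $t(a)$ and then along $W$. The walk to $b$ is symmetric.
\end{proof}

A \emph{junction forest} of depth $s$ has left nodes on the levels $0,\dots,s$, right nodes on the
levels $0,\dots,s$, and roots on level $s+1$. On each side, the nodes of level $0$ are distinct
terminals. Every node that is not a root has a parent on the next level, on its own side or among the
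roots. A left node has a walk to its parent, and a right node has a walk from its parent. Every node has
a descendant on level $0$. The forest \emph{serves} $(a,b)$ if the left node $a$ and the right node $b$
have the same root. The walks of their ancestors then form a walk from $a$ to $b$.

A \emph{route} is a walk between two terminals together with nodes
$v_0,\dots,v_s,v'_s,\dots,v'_0$, its \emph{marks}, which it visits in this order. The marks $v_0$ and
$v'_0$ are its two terminals.

\begin{named}{Chain Lemma}
Let $s$ be constant. Consider a set of routes with $O(n)$ arcs and length $O(\lambda)$ each, and with
polynomially many distinct marks in all. Let $p_0\le\dots\le p_{s+1}$ and
$p'_0\le\dots\le p'_{s+1}=p_{s+1}$. Suppose that every route has price at most $p_i$ up to $v_i$, at
most $p'_i$ from $v'_i$ on, and at most $p_{s+1}$ in total. Then the routes can be partitioned into
$\Ot(1)$ classes, each with a junction forest of depth $s$ that serves the ends of its routes, such that
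for $0\le i\le s$:
\begin{enumerate}[(a)]
\item within a class, the ancestor of $v_0$ on level $i$ is determined by $v_i$;
\item the walk of this ancestor has $O(n)$ arcs, length $O(\lambda)$ and price $O(p_{i+1})$.
\end{enumerate}
The same holds on the right, with $v'_i$ and $p'_{i+1}$.
\end{named}

\begin{proof}
We refine the partition once for each level and side. Suppose that every route of a class has a node
$x_{i-1}$ and a walk from $x_{i-1}$ to $v_{i-1}$ with $O(n)$ arcs, length $O(\lambda)$ and price
$O(p_{i-1})$. For $x_0=v_0$ this walk is empty. Continue it along the route to $v_i$. Keep one such walk
for every pair $(x_{i-1},v_i)$ that occurs, apply the Hub Lemma to these pairs, and let $x_i$ be the
hub. It is determined by $x_{i-1}$ and by $v_i$. The walks from $x_{i-1}$ to $x_i$ and from $x_i$ to
$v_i$ have $O(n)$ arcs, length $O(\lambda)$ and price $O(p_i)$.

The right side is symmetric. Finally, every route gives a walk from $x_s$ through $v_s$ and $v'_s$ to
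$x'_s$ of price $O(p_{s+1})$. The hubs of the pairs $(x_s,x'_s)$ are the roots. We refined $2s+1$ times,
so there are $\Ot(1)$ classes.
\end{proof}

\subsection{Routing all flows through forests}

Fix $\lambda\ge0$. A \emph{short path} is a simple path of length at most $\lambda$ between distinct
terminals. A \emph{short flow} gives amounts to short paths within the capacities.

A \emph{scheme} is a family of junction forests with a splitting rule. The rule divides every short
path from $a$ to $b$, in fixed fractions, among the \emph{triples} $(F,a,b)$ in which $F$ serves
$(a,b)$. Nodes of different forests count as different. For a set $\mathcal A$ of triples, let
$\cp(\mathcal A)$ be the largest amount that the rule puts on $\mathcal A$ for any short flow. This
function is monotone and subadditive. For a node $x$, let $\cp(x)$ be its value on the triples that pass
through $x$. The \emph{load} of the scheme is $\sum_x\cp(x)\chi(x)$, where $x$ ranges over the nodes
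other than roots and $\chi(x)$ counts how often the walk of $x$ uses each arc.

\begin{named}{Forest Lemma}
There is a scheme with load at most $\Ot(\rho)\,u$. It has polynomially many forests of one constant
depth $s$, and all their walks have $O(n)$ arcs and length $O(\lambda)$.
\end{named}

\begin{proof}
Mixing the rules of several schemes mixes their loads. By Claim~\ref{cl:minimax}, it suffices to give
for every price $y$ a scheme with $\Ot(1)$ forests whose load has price $\Ot(\rho)$.

Let $U$ be the total capacity, let $Y_i=\rho^i/U$, and let $s$ be a constant with $\rho^s\ge mM$. A
simple path has price at most $1\le Y_s$. Its \emph{rank} is the greatest $j\le s$ such that its price is
at least $Y_j$, or $0$ if there is none. So its price is at most $\rho Y_j$.

For a short path of rank $j$, draw $\xi$ uniformly from $(0,1/2)$. For $1\le i\le j$, let $v_i$ be the
tail of the arc on which the price, summed from the start, reaches $\xi Y_i$. Let $v'_i$ be the head of
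the arc on which it reaches $\xi Y_i$ when summed from the end. For $i>j$ let $v_i=v_j$ and $v'_i=v'_j$.
This divides the path among routes. Apply the Chain Lemma to the routes of rank $j$, with
$p_i=p'_i=Y_{\min(i,j)}$ for $i\le s$ and $p_{s+1}=\rho Y_j$. Send every route to the forest of its
class.

For $1\le i\le j$, an arc $e$ of the path defines $v_i$ with probability at most $2y_e/Y_i$. So every
short flow puts at most $\sum_{e\text{ leaving }v}2u_ey_e/Y_i$ on the routes with $v_i=v$. By part~(a)
of the Chain Lemma, the values $\cp(x)$ on the left level $i$ of one forest sum to at most $2/p_i$. The
same bound holds on level $0$, where the sum is at most $U$. It also holds for $i>j$, where the marks
repeat. By part~(b), each level adds $O(p_{i+1}/p_i)=O(\rho)$ to the price of the load. The right side
is symmetric.
\end{proof}

Fix this scheme. Add a small inverse polynomial to $\cp(\mathcal A)$ for every nonempty $\mathcal A$.
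Then $\cp$ stays monotone and subadditive, its values lie in a polynomial range, and the load is still at
most $\kappa u$ with $\kappa=\Ot(\rho)$.

\subsection{Certificates}

The scheme is too large to be written down. We now merge nodes of different forests.

A \emph{demand} gives an amount to every ordered pair of terminals. A \emph{certificate} consists of a
set of \emph{accepted} pairs and of upper bounds on the total demand that starts in, or ends in, certain
sets of terminals. A demand \emph{obeys} the certificate if it uses only accepted pairs and respects the
bounds.

\begin{named}{Certificate Lemma}
For every nonempty set $\cQ$ of triples there are a subset $\cQ^*$ with
$|\cQ^*|\ge|\cQ|/\Ot(\rho)$ and a certificate, described by $\Ot(k)$ bits, such that:
\begin{enumerate}[(a)]
\item for every short flow, the demand that the rule puts on $\cQ^*$ obeys the certificate;
\item every demand that obeys it can be routed in $N$ on walks of length $O(\lambda)$ with congestion
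$\Ot(\rho^2)$.
\end{enumerate}
\end{named}

\begin{proof}
A triple $(F,a,b)$ has left nodes $x_0,\dots,x_s$, right nodes $x'_0,\dots,x'_s$ and a root
$x_{s+1}=x'_{s+1}$. We call the $r=2(s+1)$ places other than the root \emph{positions}. Everything defined
on the left is also defined on the right.

\emph{Equal shares.} The \emph{share} of a triple at a position with node $x$ is $\cp(x)$ divided by the
number of triples of $\cQ$ through $x$. Shares lie in a polynomial range. So there are
$\cQ_1\subseteq\cQ$ with $|\cQ_1|\ge|\cQ|/\Ot(1)$ and numbers $\sigma_j$ such that all triples of
$\cQ_1$ have their share at position $j$ in $[\sigma_j,2\sigma_j]$. With $W_j=2\sigma_j|\cQ|$,
\begin{equation}\label{eq:W}
  \sum_{x\text{ at position }j\text{ of some triple of }\cQ_1}\cp(x)\le W_j .
\end{equation}

\emph{Labels.} A \emph{labelling} of a nonempty set $\cQ'\subseteq\cQ_1$ gives each triple left labels
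$X_0=a,X_1,\dots,X_{s+1}$, and right labels starting from $b$. For $i\ge1$, the label $X_i$ must be
determined by $X_{i-1}$, and also by $x_i$. For each of the $r$ families of labels with $i\ge1$, take the
largest number of triples that have one label. Call these numbers $m_1,\dots,m_r$. Fix a constant
$\gamma>0$ with $|\cQ|^{r\gamma}\le\rho$. Choose $\cQ'$ and its labelling to maximize the \emph{score}
\[
  |\cQ'|\,(m_1\cdots m_r)^{-\gamma}.
\]
Constant labels on $\cQ_1$ have score at least $|\cQ_1|/\rho$. Hence $|\cQ'|\ge|\cQ|/\Ot(\rho)$.

Every left label is determined by $a$, so it defines a set of terminals. Its \emph{bound} is the value
of $\cp$ on its triples, rounded up to a power of two. These sets and bounds go into the certificate, and
the demand that a short flow puts on $\cQ'$ respects them. For $j\le i$ the node $x_j$ determines $X_i$.
So by~\eqref{eq:W} and subadditivity, the bounds of the labels $X_i$ sum to at most $2W_j$ for every left
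position $j\le i$. For $i=s+1$ this holds for all $r$ positions, because every node determines its root.

\emph{A forest for one price.} Let $y$ be a price. Since the load is at most $\kappa u$, the prices of
the walks at position $j$, summed over the triples of $\cQ'$, are at most $\kappa/\sigma_j$. By Markov's
inequality, half of the triples of $\cQ'$ have price at most $\kappa'/W_j$ at every position $j$, where
$\kappa'=4r\kappa|\cQ|/|\cQ'|=\Ot(\rho^2)$.

View each of these triples as a route with the marks $a,x_1,\dots,x_{s+1},x'_{s+1},\dots,x'_1,b$. Apply
the Chain Lemma with depth $s+1$. For $i\le s+1$, take as $p_i$ the sum of $\kappa'/W_j$ over the left
positions $j<i$, and as $p_{s+2}$ the sum over all positions. Its largest class has at least
$\zeta|\cQ'|$ triples, with $\zeta=1/\Ot(1)$. Let $\tilde x_i$ be the ancestor of $a$ on level $i$ in the
forest of this class. By part~(a) of the Chain Lemma, the \emph{refinements} $(X_i,\tilde x_i)$ form a
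labelling of the class.

\emph{Most refinements are heavy.} Call a refinement in family $j$ \emph{heavy} if at least
$(\zeta/2r)^{1/\gamma}m_j$ triples of the class have it, and \emph{light} otherwise. Suppose that at least
$(\zeta/2r)|\cQ'|$ triples had a light refinement in one family. These triples, labelled by their
refinements, would have a larger score than $\cQ'$. So at least $\zeta|\cQ'|/2$ triples have only heavy
refinements.

A label has at most $(2r/\zeta)^{1/\gamma}=\Ot(1)$ heavy refinements. Select one of them for every label
that has one, uniformly and independently. For some outcome, at least $\theta|\cQ'|$ triples have all
their $r$ refinements selected, where $\theta=1/\Ot(1)$. Fix this outcome and call it a
\emph{placement}.

\emph{What a placement routes.} If a terminal $a$ starts a triple of the class and all its left
refinements are selected, its \emph{left colour} is its root in the new forest. A pair $(a,b)$ is
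\emph{matched} if the left colour of $a$ and the right colour of $b$ exist and agree. Consider a demand
that respects the bounds, and route its matched pairs through the new forest. All these pairs with one
label $X_i$ use the walk of one node $\tilde x_i$. So the flow is at most the vector $L$ in which every
label contributes its bound on this one walk.

By part~(b) of the Chain Lemma, such a walk has price $O(p_{i+1})$. The number $p_{i+1}$ is a sum of
terms $\kappa'/W_j$, and for each of these $j$ the bounds of the labels $X_i$ sum to at most $2W_j$. Hence
$\langle L,y\rangle=O(\kappa')$.

\emph{Accepted pairs.} The labels and bounds do not depend on $y$. By Claim~\ref{cl:minimax} there is a
distribution of placements with $\mathbb E[L]\le O(\kappa')\,u$. Each placement matches the pairs of a
$\theta$-fraction of $\cQ'$. Let $\cQ^*$ consist of the triples of $\cQ'$ whose pair is matched with
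probability at least $\theta/2$. Then $|\cQ^*|\ge\theta|\cQ'|/2$.

Draw $O(\theta^{-1}\log n)$ placements, and accept a pair if at least a $\theta/4$ fraction of them match
it. By Chernoff bounds, for some draw all pairs of $\cQ^*$ are accepted, and every accepted pair is
matched with probability at least $\theta/8$ under the distribution. The certificate is described by the
labels, bounds and colours of each terminal, so by $\Ot(k)$ bits. This proves~(a).

For~(b), route each accepted pair through the random placement, conditioned on that pair being matched.
The expected flow is at most $(8/\theta)\,\mathbb E[L]=\Ot(\rho^2)\,u$, and all walks have length
$O(\lambda)$.
\end{proof}

\begin{proof}[Proof of the Sketch Theorem]
Let $\lambda$ range over $0$ and the powers of two from $1$ to $2nM$. For each $\lambda$, apply the
Certificate Lemma to all triples, remove $\cQ^*$, and repeat. After $\Ot(\rho)$ certificates no triple is
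left. The \emph{code} of $N$ lists all these certificates with their values $\lambda$. It has
$\Ot(k\rho)$ bits, so there are at most $2^{kn^\beta}$ codes. Put one network of each code into the list.

Let $N$ and $N'$ have the same code, and let $g$ attain $B_N(z)$ in~\eqref{eq:dual}. Drop its cycles,
decompose it into simple paths between terminals, and give every path to the least $\lambda$ for which it
is short. This $\lambda$ is at most twice its length. By~(a), the flow splits into $\Ot(\rho)$ demands,
each obeying one certificate. By~(b) for $N'$, their sum has a routing $g'$ in $N'$ with
$\net(g')=\net(g)$, with $\ell(g')=O(\ell(g))$ and with congestion $\Ot(\rho^3)$. For $q=n^\beta$ and large
$n$, the flow $g'/q$ respects the capacities and has length at most $\ell(g)$. So
\[
  B_{N'}(qz)\ge\langle qz,\net(g')/q\rangle-\ell(g)=B_N(z).
\]
Exchanging $N$ and $N'$ gives the other inequality.
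\end{proof}

\section{A hierarchy of pieces}\label{sec:hier}

A \emph{piece} is a nonempty set $P\subseteq E$. Its \emph{boundary} $\partial P$ consists of the
vertices with an edge in $P$ and an edge outside $P$. Its other vertices are \emph{interior}. Only the
piece $E$ has an empty boundary.

\begin{named}{Hierarchy Theorem}
For fixed $\eps\in(0,1)$, the algorithm \Hier{} computes, in $D\cdot n^{O(\eps)}$ rounds and with high
probability, partitions $\cP_0,\dots,\cP_L$ of $E$ with $L\le\lceil2/\eps\rceil$ such that:
\begin{enumerate}[(a)]
\item $\cP_0$ consists of the single edges, $\cP_L=\{E\}$, and every piece of $\cP_{i+1}$ is a union of
pieces of $\cP_i$, its \emph{children};
\item every piece has a vertex, its \emph{host}, that knows its boundary and the boundaries of its
children; the host of an edge is one of its ends;
\item in $D\cdot n^{O(\eps)}$ rounds, the hosts of all pieces $P$ can each exchange $|\partial P|$
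messages with the host of their parent.
\end{enumerate}
\end{named}

We call the operation in~(c) an \emph{exchange}. The construction maintains two properties of the
pieces.
\begin{itemize}
\item $P$ is \emph{$\alpha$-linked} if, for all disjoint $A,B\subseteq\partial P$, it contains at least
$\alpha\min(|A|,|B|)$ vertex-disjoint paths from $A$ to $B$ whose inner vertices are interior.
\item Subdivide every edge of $G$ once, which creates no $K_h$ minor. A \emph{core} of $P$ is a connected
set of interior vertices and midpoints of edges of $P$ that is adjacent to all of $\partial P$.
\end{itemize}
A single edge is $1$-linked, and its midpoint is a core.

The \emph{tokens} of a partition are the pairs $(P,v)$ with $v\in\partial P$, and $v$ holds the token
$(P,v)$. The tokens of one piece form a \emph{group}, and so do the tokens of one vertex. Given a
partition of the tokens into clusters, the \emph{excess} of a group is its size minus the largest number
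of its tokens in one cluster.

\subsection{Gathering the tokens}

\begin{named}{Gathering Lemma}
There is an absolute constant $c_0$ with the following property. Let a partition of $E$ have $K\ge1$
tokens and $\alpha$-linked pieces, with $\alpha=1/\Ot(1)$, and let $n^{-2}\le\eta<1$. In
$\Ot(D/\eta^{c_0})$ rounds, with high probability, the tokens can be partitioned into clusters such that
the total excess of all groups is at most $\eta K$. Every cluster gets a host vertex, and all tokens can
exchange a message with their hosts in $\Ot(D/\eta^{c_0})$ rounds.
\end{named}

We work in an auxiliary network $G^+$, whose edges we call \emph{links}. Decompose $T$ into heavy paths,
which takes $O(D)$ rounds. Every edge of $G$ gives a link. So does every segment of a heavy path between
the depths $i2^j$ and $(i+1)2^j$. Take $\Theta(D)$ parallel copies of each link, with a large enough
constant, and attach every token to its vertex by one more link. Every path of $T$ consists of
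$O(\log^2n)$ links. The segments with one value of $j$ are edge-disjoint, so by pipelining a round of
$G^+$ takes $\Ot(D)$ rounds of $G$.

\begin{claim}\label{cl:match}
Colour the tokens red and blue, and let $x$ be the sum over all groups of the size of the smaller colour
class. In $\Ot(D)$ rounds, with high probability, one can match at least $x/\Ot(1)$ red tokens to blue
tokens by walks of at most $b=O(\log^2n)$ links, using every link $\Ot(1)$ times.
\end{claim}

\begin{proof}
\emph{Existence.} We first show that there are at least $\alpha x/4$ link-disjoint walks of at most $b$
links from red to blue tokens. If the groups of vertices contribute at least $x/2$, pair tokens at their
common vertices. Otherwise the pieces contain at least $\alpha x/2$ paths between distinct red and blue
tokens. These paths are edge-disjoint, and their sets of inner vertices are disjoint. A path with one edge
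is a link. Apply (B1) to the inner vertices of the other paths. Half of these paths can then be replaced
by $O(1)$ of their own edges and $O(1)$ paths of $T$. Every edge of $G$ is used $O(D)$ times, so the
copies of the links suffice.

\emph{Algorithm.} Consider all walks of at most $b$ links from a red token to a blue token. There are at
most $2^I$ of them, with $I=\Ot(1)$. For $i=I,\dots,0$, draw every remaining walk a Poisson number of times
with mean $c\,2^{-i}\log n$, for a large constant $c$. Then delete all links of the drawn walks.

With high probability, step $i$ deletes every link that lies on more than $2^{i-1}$ remaining walks. So
before step $i$ every link lies on at most $2^i$ remaining walks, and $O(\log n)$ drawn walks use it. A
link is used in one step only. After step $0$ no walk remains. Each of the link-disjoint walks above has
then lost a link, so at least $\alpha x/(4b)$ walks were drawn.

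A step takes $\Ot(1)$ rounds of $G^+$. Every vertex counts the remaining walks of each length from itself
to blue tokens. Every red token then draws its number of walks, and these advance link by link with
probabilities proportional to the counts. A token is an end of $O(\log n)$ drawn walks. So a maximal
matching among them, found in $\Ot(1)$ rounds of $G^+$ by Luby's algorithm, is large enough.
\end{proof}

\begin{proof}[Proof of the Gathering Lemma]
\emph{Clusters.} Choose $\sigma=\eta/\Ot(1)$ such that Claim~\ref{cl:match} gives at least $\sigma K$
pairs whenever $x\ge\eta K/8$. Let $R=c\,\sigma^{-1}\log n$ for a large constant $c$. We maintain a
sequence of at most $R$ matchings of the tokens, at first empty. A round of their union takes $\Ot(RD)$
rounds of $G$.

Apply (B2) with $\xi=\sigma/(8R^2)$ to the simple graph underlying the union. Its subgraphs and the
remaining single tokens are the clusters. At most $\sigma K/8$ matching edges join different clusters.
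Colour every cluster red or blue at random, apply Claim~\ref{cl:match}, and count the pairs over $T$. Try
$O(\eta^{-1}\log n)$ colourings. If one of them gives at least $\sigma K$ pairs, append that matching and
start again. Otherwise stop.

\emph{The excess at the end.} Let a group have size $g$, excess $e$, and $g_i$ tokens in cluster $i$. The
product of the sizes of its colour classes has expectation $\frac14\sum_ig_i(g-g_i)\ge ge/4$. So its
smaller class has expected size at least $e/4$. If the total excess is more than $\eta K$, then
$\mathbb E[x]\ge\eta K/4$. Since $x\le K$, we have $x\ge\eta K/8$ with probability at least $\eta/8$. So
with high probability the algorithm does not stop in this case.

\emph{The number of matchings.} For the analysis, give every token one unit of its own commodity. Apply
the matchings in order, averaging the contents of matched tokens. Every token holds a probability vector.
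The sum of their entropies never decreases, and it is at most $K\log K$.

Consider the moment when a matching is appended. Each earlier edge between current clusters has moved one
unit of mass. So at most $\sigma K/8$ units lie outside the cluster of their origin, and at most
$\sigma K/2$ tokens hold more than $1/4$ of such mass. The new matching joins different clusters. At least
$\sigma K/2$ of its edges therefore average two vectors at total variation distance at least $1/2$. By
Pinsker's inequality the entropy grows by $\Omega(\sigma K)$. So the number of matchings stays below $R$.

\emph{Hosts.} A single token is hosted by its vertex. Let $X$ be another cluster, with conductance at
least $\phi=1/\mathrm{poly}(R)$. For an edge $e$ of $X$, let $R_e$ be the subgraph of $G$ that its walk
traverses. Its vertices are covered by at most $2b$ paths in $R_e$ that descend in $T$. Call their highest
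vertices the \emph{tops} of $e$. If two descending paths meet, the top of one lies on the other.

Let $w(v)$ be the fraction of edges $e$ with $v\in R_e$, and let $p$ be the bound of the Crossing Lemma.
For a uniform edge, the expected sum of $w$ over its tops is at least $p/2$. So with probability at least
$p/(8b)$ it has a top $v$ with $w(v)\ge p/(8b)$. Sample $\Ot(1/p)$ edges, evaluate $w$ at their tops over a
breadth-first tree of $X$, and take the best top as the host.

Every token now starts an edge walk at a uniform incident edge, and stops at the first edge $e$ for which
$R_e$ contains the host. With high probability this takes $\Ot(\phi^{-2}/p)$ steps. At each step the
expected number of walks on an edge is at most $2$, so with high probability it is $O(\log n)$. From $e$,
the token reaches the host along the walk of $e$. The vertices store these routes. All steps cost $\Ot(D)$
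times a fixed polynomial in $R$.
\end{proof}

\subsection{Restoring linkedness}

\begin{named}{Splitting Lemma}
Let $U$ be a union of disjoint $\alpha$-linked pieces with cores, where $\alpha\le1$. Let
$\psi=1/(2\delta(1+2\log_2n))$. From $\partial U$ and the boundaries of these pieces, one can combine the
pieces into $\psi\alpha$-linked pieces with cores whose boundaries have total size $O(|\partial U|)$.
\end{named}

\begin{proof}
If $U=E$, take $U$ itself. Otherwise let $I$ be the bipartite graph that joins every piece of $U$ to its
boundary vertices. Contracting the cores shows that $I$ has no $K_h$ minor.

Start with $S=\partial U$. A \emph{split} of a component $C$ of $I-S$ consists of disjoint subsets $A,B$ of
its neighbourhood $N(C)$ and a set $Z\subseteq C$ of vertices of $G$. We require that
$|Z|<\psi\min(|A|,|B|)$ and that no component of $C-Z$ is adjacent to both $A$ and $B$. This forces
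$Z\ne\emptyset$. While a split exists, add its set $Z$ to $S$. At the end, for every neighbourhood that
occurs, unite the pieces in all components with that neighbourhood into one new piece $Q$.

Let $C$ be one of the components of $Q$. Then $\partial Q\subseteq N(C)$. The vertices in $C$ and the cores
of the pieces in $C$ form a core of $Q$.

\emph{The size of $S$.} The components that ever occur form a forest under inclusion. Call a component of
$C-Z$ \emph{light} if it has at most $|C|/2$ elements. The \emph{depth} of a component is the number of
light components among itself and its ancestors, which is at most $2\log_2n$. In a split, at most one
component of $C-Z$ is not light. Name $A$ and $B$ so that this one is not adjacent to $A$.

Consider all splits of components of depth $j$. The light components that they create are pairwise
disjoint. They also avoid all sets $A$ and $Z$ of these splits, because these sets consist of vertices of
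$\partial U$ and of vertices added at depth at most $j$. Contract each such light component into an
adjacent vertex of its set $Z$. Now every vertex of $A$ is adjacent to the set $Z$ of its split. These edges
are distinct for distinct splits, since the end that joined $S$ later identifies the split. They form a
minor of $I$ on a subset of the final set $S$, so $\sum|A|\le\delta|S|$. Summing over the depths gives
$\sum|Z|\le|S|/2$. Hence $|S|\le2|\partial U|$.

\emph{The boundaries.} Keep one component for every neighbourhood. In turn, contract each of them into a
new edge between two of its neighbours, if two of them are not yet adjacent. The resulting graph on $S$ is a
minor of $I$, so this happens at most $\delta|S|$ times. The other neighbourhoods are cliques of this
$2\delta$-degenerate graph, which has $O(4^\delta|S|)$ cliques. So $O(|S|)$ components were kept.
Contracting each of them to a vertex in $I$ gives a minor with $O(|S|)$ vertices and $\sum|N(C)|$ edges.
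Hence $\sum_Q|\partial Q|=O(|S|)$.

\emph{Linkedness.} Let $A,B\subseteq\partial Q$ be disjoint, and let $C$ be a component of $Q$. Let $H$ be
the union of the pieces in $C$, without the vertices of $N(C)\setminus(A\cup B)$. Let $Z$ separate $A$ from
$B$ in $H$. By Menger's theorem it suffices to show that $|Z|\ge\psi\alpha\min(|A|,|B|)$.

Colour a vertex of $H-Z$ red if it is connected to $A$ in $H-Z$, and blue otherwise. For a piece $P$ in $C$,
let $A_P$ and $B_P$ be its red and its blue boundary vertices. Since $P$ is $\alpha$-linked, $Z$ has at least
$\alpha\min(|A_P|,|B_P|)$ interior vertices of $P$. For every $P$, replace the interior vertices of $P$ in
$Z$ by the smaller of $A_P$ and $B_P$. This gives a set $Z'$ with $|Z'|\le|Z|/\alpha$.

No piece in $C$ has boundary vertices of both colours outside $Z'$. So no component of $C-Z'$ is adjacent to
both $A\setminus Z'$ and $B\setminus Z'$. As $C$ has no split,
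$|Z'\cap C|\ge\psi\min(|A\setminus Z'|,|B\setminus Z'|)$. Adding $|Z'\cap(A\cup B)|$ to both sides gives
$|Z'|\ge\psi\min(|A|,|B|)$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of the Hierarchy Theorem]
On level $i$ we maintain three facts. The pieces are $\psi^i$-linked and have cores. There are fewer than
$n^{2-i\eps}$ tokens. All tokens can exchange a message with the hosts of their pieces in
$D\cdot n^{O(\eps)}$ rounds. These facts hold on level $0$. By level $\lceil2/\eps\rceil$ no token is left, so
the only piece is $E$.

Let level $i$ have $K\ge1$ tokens. Apply the Gathering Lemma with $\eta=c\,n^{-\eps}$, for a small constant
$c$. For each cluster, the pieces with more than half of their tokens in it form a \emph{district}, hosted by
the host of the cluster. Every other piece is a district by itself and keeps its host. The host of a piece
$P$ can exchange $|\partial P|$ messages with the host of its district, by sending two through each token of
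the majority. Every vertex learns the districts of its tokens and reports whether they differ. So the host of
a district $U$ learns $\partial U$ and the boundaries of its pieces. It applies the Splitting Lemma and hosts
the resulting pieces, which form $\cP_{i+1}$.

To count the new tokens, fix for every vertex a cluster that holds the most of its tokens. Call a token
$(P,v)$ \emph{bad} unless $P$ lies in the district of the cluster fixed for $v$. If $P$ has no majority, its
number of tokens is at most twice its excess. Every other bad token counts towards the excess of $P$ or of
$v$. So at most $2\eta K$ tokens are bad. A vertex in $j\ge2$ districts has at least $j-1\ge j/2$ bad tokens.
Hence $\sum_U|\partial U|\le4\eta K$, and level $i+1$ has at most $n^{-\eps}K$ tokens if $c$ is small enough.

A new token $(Q,v)$ reaches its host through the host of one child $P$ with $v\in\partial P$. This uses at
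most $|\partial P|$ messages for $P$. So from one level to the next, the time grows by a constant factor and
by an additive $\Ot(D/\eta^{c_0})$. There are constantly many levels.
\end{proof}

\section{Minimum-cost flow}\label{sec:flow}

\begin{named}{Minimum-Cost Flow Theorem}
Fix $h$ and $\eps>0$. Let $G$ be connected and $K_h$-minor-free, with $n$ vertices and hop diameter $D$.
Consider a network on $E$ with polynomially many arcs and with integer capacities and costs of polynomial
size, where both ends of an edge know its arcs. With unbounded local computation, the algorithm \Solve{}
computes an integral minimum-cost circulation and an optimal integral potential in $O(Dn^\eps)$ rounds, with
high probability.
\end{named}

Parallel arcs can be filled cheapest first, so $O(1)$ numbers describe the output on an edge. Since many
parallel arcs are allowed, the theorem covers integer convex costs of polynomial size as well.

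We prove the bound $D\cdot n^{O(\eps)}$ and then rescale $\eps$. Run \Hier{}, and set
\[
  \beta=\eps/(2^{L+2}L),\qquad q_0=\lceil n^{2^L\beta}\rceil,\qquad q=q_0^2 .
\]
A \emph{call on level $i$} receives a network on each piece of $\cP_i$, stored at the hosts of the edges.
Each network has at most $m$ arcs, capacities at most $M$ and absolute costs at most $C$, where
$1\le C\le M$. The call returns an optimal pair with $|\pi|\le\nu C$ for every piece. Here and below, $\nu$
stands for a quantity $(mn)^{O(1)}$ whose exponent depends only on the level, and not on $M$ or $C$.

On level $0$ a call is local. We build a call on level $i$ from calls on level $i-1$. All pieces of a level
follow one schedule, so we describe one piece $Q$. The \emph{terminals} of a piece $P$ are
$\partial P\cup\{o\}$. A boundary vertex of $P$ is a boundary vertex of every descendant that contains it. So
$O(1)$ exchanges move $O(1)$ numbers per terminal between the host of $Q$ and the edges of its children. In
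particular, the host can read potentials at the terminals and add ground arcs there.

\subsection{Models of the children}

\begin{named}{Model Lemma}
Let every child $P$ of $Q$ carry a terminal network, stored at its edges, with function $B_P$. With
$O(n^\beta)$ exchanges, the host of $Q$ learns for every child a \emph{model}. This is a network with the same
terminals and the same bound on the number of arcs, and with nonnegative rational capacities and lengths. Its
function satisfies
\[
  \hat B_P(z)\le B_P(z)\le\hat B_P(qz)\qquad\text{for all }z.
\]
\end{named}

\begin{proof}
All vertices find the same lists of the Sketch Theorem by exhaustive search. Going up the hierarchy, the host
of each descendant of $Q$ on level $j$ sends its parent the index of a list member that is
$n^{(2^{j+1}-1)\beta}$-close to its own part of the network. An index has at most $n^\beta$ bits per terminal.
On level $0$ the host knows its part.

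Suppose that the members received by a host are $q'$-close to its children. The function of its piece arises
from those of the children by adding them and minimizing over the terminals that become interior. These
operations preserve closeness. So the host knows a function $\tilde B$ that is $q'$-close to the true one.
The true network is minor-free, so some list member is $q'n^\beta$-close to $\tilde B$. The host takes the
first such member, which is $q'^2n^\beta$-close to the true function.

The host of $Q$ thus gets a network whose function $B'$ is $q_0$-close to $B_P$. It divides the capacities by
$q_0$ and multiplies the lengths by $q_0$. This gives $\hat B_P(z)=B'(z/q_0)$.
\end{proof}

\subsection{A nearly optimal pair}

\begin{algorithm}[t]
\caption{\Near{} on a piece $Q$}\label{alg:near}
\begin{algorithmic}[1]
\State $f\gets0$
\Loop \Comment{one phase}
  \State Solve the residual network of every child $P$; add the circulations to $f$; keep the potentials $\pi_P$
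  \For{$t=1,\dots,J$}
    \State Give the residual arcs of $P$ the lengths $\ell(x,y)=(c(x,y)+\pi_P(x)-\pi_P(y))_+$; get models $\hat B_P$
    \State Choose $p$ on the terminals of the children to minimize $\sum_P\hat B_P(p-\pi_P)$; call the minimum $\val_t$
    \State Round $(p-\pi_P)/q$ to the nearest integer vector $z_P$
    \State Extend $z_P$ to a potential on $P$ that attains $B_P(z_P)$, and add it to $\pi_P$
  \EndFor
  \State $\val\gets\max_t\val_t$
  \State Merge the $\pi_P$ into one potential $\pi$, by choosing one of their values at every terminal
  \If{$\val\le2\Delta$} \Return $(f,\pi)$ \EndIf
  \State Add to $f$ a residual circulation of cost at most $\Delta-\val$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{named}{Descent Lemma}
For suitable $J=O(q\log n)$ and $\Delta=\nu M$, Algorithm~\ref{alg:near} returns an integral circulation $f$
and an integral potential $\pi$ with $\Phi_f(\pi)\le\nu M$ and $|\pi|\le\nu C$. It uses $\Ot(q^2)$ calls on
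level $i-1$ and $\Ot(q^2n^\beta)$ exchanges.
\end{named}

\begin{proof}
Since $n$ is large, $q$ and $J$ are at most $n^2$, so $\nu$ absorbs them. We use one observation twice. If
lengths are nonnegative, applying a nondecreasing $1$-Lipschitz map to all values of a potential increases no
term $(\pi(y)-\pi(x)-\ell)_+$.

\emph{The extension.} Take the residual network of $P$ with costs $\ell$. For $v\in\partial P$, add arcs
$(o,v)$ and $(v,o)$ with costs $z_P(v)-z_P(o)$ and $z_P(o)-z_P(v)$. Give them a capacity larger than the total
capacity of the other arcs. An optimal potential minimizes $\Phi_0$, so on the terminals it equals $z_P$ up to a
constant. One call finds it. Remove the constant, and truncate the values to the range of $z_P$. The result is
integral and attains $B_P(z_P)$.

\emph{The potentials approach each other.} Let $\mu$ be the largest difference $|\pi_P(v)-\pi_{P'}(v)|$ at a
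common terminal of two children. At first $\mu\le\nu C$. A step replaces $\pi_P$ on the terminals by
$(1-1/q)\pi_P+p/q$, up to rounding. So it replaces $\mu$ by at most $(1-1/q)\mu+1$. Hence $\mu\le\nu C$
throughout, and $\mu\le q+1$ after $J$ steps.

\emph{They stay small.} Write $p=\bar\pi+r$, where $\bar\pi(v)$ is one of the values $\pi_P(v)$. Then
$p-\pi_P$ differs from $r$ by at most $\mu$. If two consecutive values of $r$ in sorted order differ by more
than $2\mu$, shrink that gap to $2\mu$. This applies a nondecreasing $1$-Lipschitz map to all vectors
$p-\pi_P$, so $p$ stays a minimizer. Adding a constant to $p$ also changes nothing. So the host can choose $p$
with $|p-\pi_P|\le(2n+1)\mu$. Then $|\pi_P|\le\nu C$ throughout the phase.

\emph{The dual bound.} Let $\Phi^P_f$ be the part of $\Phi_f$ on the arcs of $P$. At first
$\Phi^P_f(\pi_P)=0$. By the definition of $\ell$, a step increases it by at most $B_P(z_P)$. Rounding changes
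$B_P$ by at most the total capacity of $P$, and $B_P((p-\pi_P)/q)\le\hat B_P(p-\pi_P)$. So step $t$ increases
$\sum_P\Phi^P_f(\pi_P)$ by at most $\val_t+mM$. The merge adds at most $2(q+1)mM$. For a large enough
$\Delta=\nu M$, \eqref{eq:gap} gives
\begin{equation}\label{eq:phase}
  c(f)-\OPT\le\Phi_f(\pi)\le J\cdot\val+\Delta .
\end{equation}

\emph{The improving circulation.} Take the models and potentials of a step with $\val_t=\val$, and glue the
models at their terminals. Give an arc $(x,y)$ of the model of $P$ its length plus $\pi_P(y)-\pi_P(x)$ as its
cost, where $\pi_P$ is read as $0$ off the terminals. By~\eqref{eq:gap}, the least cost of a circulation in this
network is $-\val$.

Decompose an optimal circulation into at most $\nu$ simple cycles. Each has cost at least $-(n+1)\mu$ per
unit. Rounding their amounts down therefore gives an integral circulation of cost at most $\Delta-\val$. Let
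$\hat g_P$ be its part in the model of $P$, and let $d_P=\net(\hat g_P)$. The vectors $d_P$ are integral and sum
to zero.

By~\eqref{eq:dual} and $\hat B_P\le B_P$, the residual network of $P$ has a flow $g$ with $\net(g)=d_P$ whose
length is at most that of $\hat g_P$. Its true cost is at most $\ell(g)+\langle\pi_P,d_P\rangle$, hence at most
the cost of $\hat g_P$. One call with the demands $d_P$, imposed as in Section~\ref{sec:model}, finds an
integral flow that is at least as cheap. The sum of these flows is the required circulation.

\emph{The number of phases.} If the algorithm returns, \eqref{eq:phase} gives
$\Phi_f(\pi)\le(2J+1)\Delta\le\nu M$. Otherwise the cost falls by at least $\val/2>0$, and by~\eqref{eq:phase}
this is at least $(c(f)-\OPT)/(2J+1)$. The integer $c(f)-\OPT$ starts at no more than $mM^2$. So there are
$O(J\log n)$ phases, each with $O(J)$ calls and $J$ uses of the Model Lemma.
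\end{proof}

\subsection{The algorithm}

It remains to round. The flow is isolated by random costs, as in~\cite{DS08}.

\begin{proof}[Proof of the Minimum-Cost Flow Theorem]
\emph{Isolation.} Let $a$ be a large constant, $R=mMn^a$ and $\Gamma=(mMR+1)n^a$. Give every arc $e$ the cost
$c_1(e)=\Gamma c(e)+r_e$, with independent uniform $r_e\in\{1,\dots,R\}$. An integral circulation that is
optimal for $c_1$ is optimal for $c$. With the other costs fixed, the optimum is a concave function of $r_e$
with integer slopes in $[0,M]$. Two optimal circulations can differ on $e$ only at one of its at most $M$
breakpoints. So with probability at least $1-n^{-a}$ the optimum $f^*$ is unique.

\emph{The flow.} Let $M_1$ bound $u$ and $|c_1|$. Multiply capacities and costs by an integer $\Lambda$, run
\Near{}, and divide its output by $\Lambda$. For the data $(u,c_1)$ this gives a pair with
$\Phi_f(\pi_1)\le\nu\Lambda M_1/\Lambda^2$ and $|\pi_1|\le\nu\Gamma C$. As $\nu$ does not depend on $\Lambda$, a
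polynomial $\Lambda$ gives $\Phi_f(\pi_1)\le1/(3M)$.

Write $f$ as a convex combination of integral circulations. All of them except $f^*$ exceed the optimum by at
least $1$, so their total weight is at most $1/(3M)$. Hence rounding $f$ to the nearest integer on every arc
gives $f^*$.

\emph{The potential.} By~\eqref{eq:gap}, $\Phi_{f^*}(\pi_1)\le1$ for the costs $c_1$. So for the costs $c$ we
have $\Phi_{f^*}(\pi_1/\Gamma)\le(1+mMR)/\Gamma=n^{-a}$. The host draws a uniform multiple $\xi\in[0,1)$ of
$1/(\Lambda\Gamma)$ and sends it down. Let $\pi=\lfloor\pi_1/\Gamma+\xi\rfloor$. The difference of the potential
along an arc is rounded to one of its two neighbouring integers, with unchanged expectation. Every term of
$\Phi_{f^*}$ is linear between consecutive integers. So the integer $\Phi_{f^*}(\pi)$ has expectation at most
$n^{-a}$, and it is $0$ with probability at least $1-n^{-a}$. Also $|\pi|\le\nu C$. This completes a call on
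level $i$.

\emph{Rounds.} \Solve{} is one call on level $L$. From a call to its subcalls, $m$ and $M$ grow polynomially.
As $L$ is constant, all transmitted numbers have $O(\log n)$ bits. By the Descent Lemma there are
$\Ot(q^{2L})=\Ot(n^\eps)$ calls and $\Ot(n^{\eps+\beta})$ exchanges in all. By the Hierarchy Theorem they take
$D\cdot n^{O(\eps)}$ rounds. A union bound over all calls and pieces bounds the probability of failure.
\end{proof}

\subsection{Maximum flow and shortest paths}

\begin{named}{Flows and Paths Corollary}
Under the assumptions of the Minimum-Cost Flow Theorem, each of the following takes $O(Dn^\eps)$ rounds with
high probability:
\begin{enumerate}[(a)]
\item a minimum-cost flow for given integer demands of polynomial size, or a report that none exists;
\item a maximum flow between disjoint sets of sources and sinks, and a minimum cut;
\item distances and a shortest-path tree from a source $s$ for integer weights $w$ of polynomial size and any
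sign, or a report that there is a negative cycle.
\end{enumerate}
\end{named}

\begin{proof}
(a) Impose the demands as in Section~\ref{sec:model}, and test over $T$ whether they sum to zero and all new
arcs are saturated.

(b) Give all arcs cost $0$. Add arcs of cost $-1$ from $o$ to the sources and arcs of cost $0$ from the sinks to
$o$, with capacities too large to be saturated. Then every source has $\pi<\pi(o)$ and every sink has
$\pi\ge\pi(o)$. The arcs of $G$ that leave $\{v:\pi(v)<\pi(o)\}$ are saturated, and those that enter it are
empty. So the flow is maximum and this set is a minimum cut.

(c) With unit capacities and costs $w$, the optimum is negative exactly when there is a negative cycle.
Otherwise use the costs $n^2w+1$, as in~\cite{S26a}, which make all cycles positive. Add an arc $(o,s)$ of cost
$0$ and arcs $(o,v)$ of a large polynomial cost for $v\ne s$. Give all arcs capacity $n+1$, and demand one unit
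at every vertex of $G$. The optimal flow saturates none of these arcs and reaches every vertex from $o$. So
$\pi(v)-\pi(o)$ is the distance from $o$. It is large exactly when $s$ cannot reach $v$. Otherwise, dividing it
by $n^2$ and rounding down gives the distance for $w$. Every reachable $v\ne s$ takes a tight entering arc as its
parent arc. These arcs form a tree, since all cycles are positive.
\end{proof}

\section{Open questions}

\begin{itemize}
\item Does minimum-cost flow, or at least maximum flow, take $\Ot(D)$ rounds in minor-free networks? In our
recursion, the numbers of iterations multiply over the levels.
\item Can the local computation be made polynomial? The Model Lemma searches the lists of the Sketch Theorem
exhaustively.
\item Is there a deterministic algorithm with the same bound? We use randomness to gather and to round.
\end{itemize}

\section*{Use of AI}

The proofs and the text were produced by an AI model. They have not been reviewed independently.

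\end{document}
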